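# A short proof of the duality theorem for conic least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the projection of a point of a Euclidean space onto the intersection of a closed convex cone and an affine subspace. Malick gave two explicit expressions for the Lagrangian dual function of this problem, and showed that it is concave with a Lipschitz gradient. We derive both expressions and the gradient from one chain of three elementary inequalities. Neither Moreau's decomposition theorem nor the Moreau–Yosida regularization is used, and differentiability does not rely on continuity of the projection. We also recover the primal solution from a dual solution when one exists, and from any dual maximizing sequence when the problem is feasible.

## 1. Introduction

**1.1. One estimate for the value and the gradient.** The dual approach to semidefinite least-squares of [Mal04] rests on Theorem 3.1 of that paper. This theorem expresses the dual function in two ways: through the projection onto the cone, and through the distance to the polar cone. Its companion, Theorem 3.2, gives the regularity of the dual function. The proofs in [Mal04] quote Moreau's decomposition theorem and the differentiability theorem for the Moreau–Yosida regularization.

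We prove both results from the definitions, for an arbitrary closed convex cone. Up to sign and an affine term, the dual function is a maximum over the cone, and it is bounded above by a minimum over the polar cone. We test each of these two problems at one point, and keep the two test points fixed while the data move by a vector $h$. The resulting bounds differ by exactly $\frac12\|h\|^2$. Thus $h=0$ gives the two expressions, and $h\to0$ gives the gradient. The results and the individual ingredients are classical; our contribution is this arrangement of the proof.

Section 2 establishes the estimate, and Section 3 reads the main theorem and its companion from it. Section 4 returns to the primal problem. Section 5 treats semidefinite matrices and compares the argument with existing proofs. Theorems carry the numbers of their counterparts in [Mal04].

**1.2. Notation.** The space $\mathbb R^p$ has a scalar product $\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$, and $\mathbb R^m$ has its standard scalar product. Throughout, $K\subset\mathbb R^p$ is a nonempty closed convex cone, so it is stable under sums and nonnegative multiples. We write:

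- $K^o=\{s:\langle s,x\rangle\le0\text{ for all }x\in K\}$ for the polar cone;
- $d_{K^o}(z)=\min_{s\in K^o}\frac12\|z-s\|^2$ for the half-squared distance to $K^o$;
- $p_K(z)$ for the point of $K$ nearest to $z$;
- $A^*$ and $\|A\|$ for the adjoint and the operator norm of a linear map $A$.

Nearest points in nonempty closed sets exist by compactness. This is the only fact about projections that we take for granted; uniqueness of $p_K(z)$ is recovered in Subsection 2.2.

**1.3. The problem.** Given $c\in\mathbb R^p$, $b\in\mathbb R^m$ and a linear map $A:\mathbb R^p\to\mathbb R^m$, the primal problem is

$$\min\ \tfrac12\|x-c\|^2\quad\text{subject to}\quad x\in K,\ \ Ax=b. \tag{1.1}$$

When it is feasible, it has a solution $x^\star$, which is unique by strict convexity. We then denote its optimal value by $v^\star$. Feasibility is not needed in Sections 2 and 3.

## 2. Two-sided bounds for a closed convex cone

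**2.1. The chain of inequalities.** For $z\in\mathbb R^p$, set

$$\varphi(z):=\max_{x\in K}\big\{\langle z,x\rangle-\tfrac12\|x\|^2\big\}. \tag{2.1}$$

The expression in braces equals $\frac12\|z\|^2-\frac12\|z-x\|^2$, so its maximizers are the points of $K$ nearest to $z$.

**Lemma 2.1.** *Let $u$ be a point of $K$ nearest to $z$. Then, for all $h\in\mathbb R^p$,*

$$\tfrac12\|u\|^2+\langle u,h\rangle\ \le\ \varphi(z+h)\ \le\ d_{K^o}(z+h)\ \le\ \tfrac12\|u+h\|^2. \tag{2.2}$$

*Proof.* Put $r=z-u$. If $v\in K$ or $v=-u$, then $u+tv\in K$ for $0<t\le1$, so $\|r\|^2\le\|r-tv\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $\langle r,v\rangle\le0$. Hence

$$r\in K^o\qquad\text{and}\qquad\langle r,u\rangle=0. \tag{2.3}$$

For the first inequality of (2.2), take $x=u$ in the maximum defining $\varphi(z+h)$, and use $\langle z,u\rangle=\|u\|^2$. For the third, take $s=r$ in the minimum defining $d_{K^o}(z+h)$. The second holds because, for all $x\in K$ and $s\in K^o$,

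$$\langle z+h,x\rangle\le\langle z+h-s,x\rangle\le\tfrac12\|z+h-s\|^2+\tfrac12\|x\|^2.\qquad\square$$

Relations (2.3) are the usual optimality conditions for projection onto a cone, and also underlie Moreau's decomposition [Mor62]. The middle inequality is weak duality, with $s$ as a multiplier for the constraint $x\in K$. Proving differentiability by trapping a function between an affine function and a quadratic is an idea found in [Mor65].

**2.2. Nonexpansiveness.** For the Lipschitz constant of the gradient we add a standard one-line computation. Let $u',r'$ correspond to a second point $z'$. By (2.3),

$$\|z-z'\|^2=\|u-u'\|^2+\|r-r'\|^2-2\langle u,r'\rangle-2\langle u',r\rangle\ \ge\ \|u-u'\|^2. \tag{2.4}$$

Thus the nearest point is unique (take $z'=z$), and $p_K$ is 1-Lipschitz.

## 3. The dual function

Following [Mal04], we dualize only the affine constraints of (1.1). Set

$$L(x;y):=\tfrac12\|c-x\|^2-y^\top(Ax-b),\qquad\theta(y):=\min_{x\in K}L(x;y).$$

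The dual problem is to maximize $\theta$ over $\mathbb R^m$. The main theorem is the case $h=0$ of Lemma 2.1.

**Theorem 3.1.** *Let $K$ be a nonempty closed convex cone, and let $A,b,c$ be arbitrary. For every $y\in\mathbb R^m$, the unique minimizer of $L(\cdot\,;y)$ on $K$ is $x(y):=p_K(c+A^*y)$, and*

$$\begin{aligned}\theta(y)&=-\tfrac12\|p_K(c+A^*y)\|^2+\tfrac12\|c\|^2+y^\top b\\&=-d_{K^o}(c+A^*y)+\tfrac12\|c\|^2+y^\top b.\end{aligned} \tag{3.1}$$

*Proof.* With $z=c+A^*y$, expanding the square gives

$$L(x;y)=\tfrac12\|c\|^2+y^\top b-\big\{\langle z,x\rangle-\tfrac12\|x\|^2\big\}. \tag{3.2}$$

So the minimizer is $u=p_K(z)$, and $\theta(y)=\frac12\|c\|^2+y^\top b-\varphi(z)$. At $h=0$ the two ends of (2.2) coincide, so $\varphi(z)=d_{K^o}(z)=\frac12\|u\|^2$. $\square$

The same chain, with $h$ free, gives the gradient.

**Theorem 3.2.** *Under the same assumptions, $\theta$ is concave and differentiable. Its gradient*

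$$\nabla\theta(y)=b-A\,p_K(c+A^*y) \tag{3.3}$$

*is Lipschitz with constant $\|A\|^2$.*

*Proof.* Keep $z$ and $u$ as above. Subtracting the left end of (2.2), which equals $\varphi(z)+\langle u,h\rangle$, we obtain

$$0\le\varphi(z+h)-\varphi(z)-\langle u,h\rangle\le\tfrac12\|h\|^2.$$

Hence $\varphi$ is differentiable at $z$ with gradient $u$, and the chain rule gives (3.3). The Lipschitz bound follows from (2.4). Finally, $\theta$ is concave because each $L(x;\cdot)$ is affine. $\square$

## 4. Back to the primal problem

The proof of the main theorem is complete. We now derive the two consequences on which dual algorithms rely.

**4.1. From a dual solution.** Representing $x^\star$ as the projection of a perturbed point goes back to work on constrained interpolation [MU88, CDW90]. The argument below is the usual Lagrangian sufficiency argument [Eve63], and is essentially that of [Mal04].

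**Theorem 4.1.** *If $y^\star$ maximizes $\theta$, then (1.1) is feasible, $x^\star=p_K(c+A^*y^\star)$, and $\theta(y^\star)=v^\star$.*

*Proof.* Since $\nabla\theta(y^\star)=0$, formula (3.3) shows that $x(y^\star)$ is feasible. This point minimizes $L(\cdot\,;y^\star)$ on $K$, and hence on the feasible set, where $L(\cdot\,;y^\star)$ equals the primal objective. $\square$

**4.2. From a maximizing sequence.** Algorithm 1 of [Mal04] uses a quasi-Newton code to generate a maximizing sequence $(y_k)$ for $\theta$. Theorem 4.2 there shows that the points $x(y_k)$ come arbitrarily close to $x^\star$, provided $A$ is surjective and Slater's condition holds. Once a maximizing sequence is given, feasibility is enough. We do not address when a particular code produces such a sequence.

**Theorem 4.2.** *Assume that (1.1) is feasible. Then $\sup\theta=v^\star$, and*

$$\tfrac12\|x(y)-x^\star\|^2\le v^\star-\theta(y)\qquad\text{for all }y\in\mathbb R^m. \tag{4.1}$$

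*In particular, $\theta(y_k)\to\sup\theta$ implies $x(y_k)\to x^\star$.*

*Proof.* Write $c+A^*y=u+r$ with $u=x(y)$. Since $v^\star=L(x^\star;y)$, formulas (3.1) and (3.2) give

$$v^\star-\theta(y)=\tfrac12\|x^\star\|^2-\langle u+r,x^\star\rangle+\tfrac12\|u\|^2=\tfrac12\|x^\star-u\|^2-\langle r,x^\star\rangle.$$

As $r\in K^o$, this proves (4.1), and therefore $\sup\theta\le v^\star$.

For $\varepsilon>0$, the function $\theta(y)-\frac\varepsilon2\|y\|^2$ is thus continuous and tends to $-\infty$ at infinity. Let $y_\varepsilon$ maximize it, and put $x_\varepsilon=x(y_\varepsilon)$. By (3.3) we have $b-Ax_\varepsilon=\varepsilon y_\varepsilon$, so

$$\tfrac12\|x_\varepsilon-c\|^2+\tfrac1\varepsilon\|Ax_\varepsilon-b\|^2=L(x_\varepsilon;y_\varepsilon)=\theta(y_\varepsilon)\le\sup\theta.$$

As $\varepsilon\to0$, the points $x_\varepsilon\in K$ stay bounded and $Ax_\varepsilon\to b$. They have a cluster point $\bar x$, which is feasible. Hence $v^\star\le\frac12\|\bar x-c\|^2\le\sup\theta$. $\square$

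Estimates of type (4.1) are standard in the analysis of dual methods; see [BT14]. The absence of a duality gap is also a case of general convex duality [Roc70, Section 30].

## 5. The semidefinite case and earlier proofs

**5.1. Semidefinite least-squares.** Let $K=S_n^+$ be the cone of positive semidefinite matrices, in the space of symmetric matrices with $\langle X,Y\rangle=\operatorname{tr}(XY)$. Given an orthonormal spectral decomposition $Z=\sum_i\lambda_iq_iq_i^\top$, put

$$Z_+=\sum_i\max\{\lambda_i,0\}\,q_iq_i^\top,\qquad R=Z-Z_+.$$

Then $\langle R,Z_+\rangle=0$, and $\langle R,X\rangle=\sum_i\min\{\lambda_i,0\}\,q_i^\top Xq_i\le0$ for all $X\in S_n^+$. These are the relations (2.3).

The derivation of (2.2) used only (2.3) and $u\in K$. Its case $h=0$ therefore shows that $Z_+$ attains the maximum in (2.1), which is the known formula $p_{S_n^+}(Z)=Z_+$ (see [Hig88]). Writing $C$ for $c$, we obtain

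$$\theta(y)=-\tfrac12\|(C+A^*y)_+\|^2+\tfrac12\|C\|^2+y^\top b,\qquad\nabla\theta(y)=b-A\big((C+A^*y)_+\big).$$

For algorithms built on these formulas, see [Mal04, BX05, HM11].

**5.2. Proofs through general theorems.** The proof of Theorem 3.1 in [Mal04] first writes $\theta$ using the half-squared distance $d_K$ to $K$. It then applies three consequences of Moreau's decomposition:

$$d_K=\tfrac12\|p_{K^o}\|^2,\qquad\|\cdot\|^2=\|p_K\|^2+\|p_{K^o}\|^2,\qquad\tfrac12\|p_K\|^2=d_{K^o}.$$

The gradient is obtained by a separate argument, from the Moreau–Yosida theorem applied to $K^o$ and, implicitly, the identity $K^{oo}=K$. In a wider setting that includes nonconvex problems, [HTTW26, Proposition 2] uses Moreau envelopes and a subdifferentiation rule for parametric minimization. These proofs are brief because they quote the results that do the work. For closed convex cones, Section 2 replaces all of those results.

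**5.3. Direct proofs.** The closest self-contained treatment known to us is [Kab26, Subsection 3.1], which concerns the function $\|p_K\|^2$. It derives Moreau's decomposition from the variational characterization of the projections onto $K$ and $K^o$. It then proves that $p_K$ is 1-Lipschitz. Finally, it represents $\|p_K\|^2$ as a supremum of affine functions, as we do in (2.1), and combines the resulting bounds with the Lipschitz property to obtain the gradient.

Our proof keeps the relations (2.3) and the representation (2.1), and saves two steps.

- The projection onto $K^o$ need not be identified. We use only that $r$ belongs to $K^o$. That $r$ is nearest to $z$ in $K^o$ comes out afterwards, from equality in (2.2) at $h=0$.
- Differentiability needs no estimate of its own. It follows from the inequalities that prove Theorem 3.1, and these involve the projection of the single point $z$. Two projections are compared only in (2.4), for uniqueness and the Lipschitz constant.
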